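# The price of feedback rectification for switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback rectification stabilizes a switched linear system by giving all closed-loop modes a common eigenvector matrix. We ask how ill-conditioned this matrix must be when the eigenvalues have modulus at most $\alpha$. For noise-free data that satisfy a rank condition and permit rectification for arbitrarily small $\alpha$, the least condition number and the least overshoot of a rectified closed loop both have exact order $\alpha^{-\delta}$ as $\alpha\to0$. The best unrestricted controller has overshoot of order $\alpha^{-\nu}$. We compute the integers $\delta$ and $\nu$ for generic systems and experiments. For two modes, $m$ inputs, $n=2m-1$ states and sufficiently long generic data, $\nu$ grows like $\log_2 n$, whereas $\delta$ grows like $\sqrt{2n}$.

## 1 Introduction

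A switched linear system can be unstable although each of its modes is stable. Feedback design under arbitrary switching therefore has to coordinate the modes, usually through a common quadratic Lyapunov function (CQLF).

Eigenstructure assignment is one way to obtain such a function. Haimovich and Braslavsky [1] and Haimovich [2] give dimension conditions under which generic systems can be simultaneously triangularized by feedback. Honecker et al. [3] study *feedback rectification*, in which the closed-loop matrices share an eigenvector matrix $V$. Schmitz et al. [4] characterize when input–state data are informative for rectification, and Gernandt et al. [5] treat an approximate version for noisy data.

If the assigned eigenvalues have modulus at most $\alpha$, rectification guarantees $\|x_k\|\le\kappa(V)\alpha^k\|x_0\|$, where $\kappa(V)$ is the condition number. The authors of [4] observe that $V$ is often ill-conditioned and propose a nonconvex program to improve it. This raises a question which, to our knowledge, has not been studied: *how much of the ill-conditioning is forced by the plant and the data, and how much by the requirement of common eigenvectors?*

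For a single mode, the conflict between fast decay and small transients is the classical peaking phenomenon [6, 7], and the conditioning of pole placement is analyzed in [8]. For switched systems, Picchiotti, Alves Lima and Girard [9] show that arbitrarily fast stabilization is equivalent to fixed-time stabilization. Their construction gives an overshoot bound that is polynomial in $1/\alpha$. These results do not address the cost of a common eigenbasis.

We show that this cost comes from commutativity. A general controller can distinguish $Q^j$ switching sequences of length $j$ over $Q$ modes. The state of a rectified closed loop depends only on how often each mode has been active, which leaves $\binom{Q+j-1}{j}$ possibilities.

We obtain the following results for noise-free data.

- Two indices $\nu\le\delta$, computed from the data, give explicit lower bounds on the overshoot of arbitrary controllers and of commuting closed loops, respectively.
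- Under a rank condition, each bound has the exact order as $\alpha\to0$ whenever its index is finite. For finite $\delta$, randomly drawn eigenvalues then solve the program of [4] up to a factor that stays bounded as $\alpha\to0$.
- For generic systems with $m<n$ inputs and generic experiments of arbitrary lengths $T_q\ge n$, we determine both indices. The index $\delta$ is given by a capped version of Pascal's triangle.
- For equal lengths, this yields closed formulas and the exact number of generic samples needed for a prescribed exponent.

Section 2 fixes the setting, Section 3 states and proves the results, and Section 4 contains examples. Section 5 closes with open problems.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, $\mathcal Q=\{1,\dots,Q\}$ and $\kappa(V)=\|V\|\|V^{-1}\|$ with the spectral norm. The pseudoinverse is $A^\dagger$, and $e_i$ denotes a standard unit vector. A word $w=q_1\cdots q_j$ over $\mathcal Q$ has length $|w|=j$, and its *content* $a\in\mathbb N^Q$ counts the occurrences of each letter. We set $|a|=\sum_qa_q$ and $\lambda^a=\prod_q\lambda_q^{a_q}$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants for all small $\alpha>0$; the constants may depend on the data. *Generic* means outside a proper algebraic subset.

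## 2 Preliminaries

Subsection 2.1 recalls the data model of [4]. Subsection 2.2 introduces the quantities to be compared.

### 2.1 System and data

Consider
$$x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad A_q\in\mathbb R^{n\times n},\quad B_q\in\mathbb R^{n\times m},$$
with an arbitrary switching signal $\sigma:\mathbb N\to\mathcal Q$. For each mode, one trajectory with $T_q$ transitions is recorded. Its inputs, states and successor states are the columns of $U_q$, $X_q$ and $X_q^+$. The consistency set is
$$\Sigma_q=\{(A,B):X_q^+=AX_q+BU_q\}.$$
Choose $L_q=[\,L_{q,0}\ \ L_{q,1}\,]$ of full row rank $r_q$ such that
$$\mathcal R_q:=\operatorname{im}\begin{bmatrix}X_q\\X_q^+\end{bmatrix}=\ker L_q,$$
and define
$$\Phi(\lambda)=\begin{bmatrix}L_{1,0}+\lambda_1L_{1,1}\\ \vdots\\ L_{Q,0}+\lambda_QL_{Q,1}\end{bmatrix}=:\Phi_0+\sum_{q\in\mathcal Q}\lambda_q\Phi_q,\qquad p:=n-\sum_{q\in\mathcal Q}r_q .$$
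By [4], $\ker\Phi(\lambda)$ is the space of common eigenvectors that can be assigned with the eigenvalue tuple $\lambda$. If the data determine the system, $p$ is the number in the structural condition of [1].

### 2.2 Overshoot and conditioning

A *controller* is any rule that determines $u_k$ from $x_0,\dots,x_k$ and $\sigma(0),\dots,\sigma(k)$. It has *overshoot $C$ at rate $\alpha\in(0,1)$* if
$$\|x_k\|\le C\alpha^k\|x_0\|$$
for all $k$, $x_0$, $\sigma$ and all systems in $\Sigma_1\times\dots\times\Sigma_Q$.

**Definition 1.** With the convention $\inf\emptyset=\infty$, let

- $C_{\rm any}(\alpha)$ be the infimal overshoot over all controllers;
- $C_{\rm com}(\alpha)$ be the infimal overshoot over feedbacks $u_k=F_{\sigma(k)}x_k$ for which the matrices $A_q+B_qF_q$ commute;
- $\kappa_{\rm quad}(\alpha)$ be the infimum of $\kappa(V)$ over real $V,F_q$ with $\|V^{-1}(A+BF_q)V\|\le\alpha$ for all $q$ and $(A,B)\in\Sigma_q$;
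- $\kappa_{\rm rect}(\alpha)$ be the same infimum under the additional requirement that $V^{-1}(A+BF_q)V$ equals one diagonal matrix $\Lambda_q$ for all $(A,B)\in\Sigma_q$.

In the last two cases, $\|V^{-1}x\|^2$ is a CQLF. Clearly
$$C_{\rm any}\le\kappa_{\rm quad},\qquad C_{\rm com}\le\kappa_{\rm rect}.\tag{1}$$
The program of [4, Section 3.3] minimizes $\frac12(\|V\|_{\rm F}^2+\|V^{-1}\|_{\rm F}^2)$ over the matrices $V$ admitted in $\kappa_{\rm rect}(\alpha)$. Optimizing over scalar multiples of $V$ turns the objective into $\|V\|_{\rm F}\|V^{-1}\|_{\rm F}$. Its optimal value therefore lies between $\kappa_{\rm rect}(\alpha)$ and $n\kappa_{\rm rect}(\alpha)$.

The next lemma adapts the informativity argument of [4, 10].

**Lemma 2.**

(i) *Under a controller with finite overshoot, every trajectory satisfies $(x_k,x_{k+1})\in\mathcal R_{\sigma(k)}$ for all $k$.*

(ii) *If $M_q\in\mathbb R^{n\times n}$ satisfies $(x,M_qx)\in\mathcal R_q$ for all $x$, then there is $F_q$ with $A+BF_q=M_q$ for all $(A,B)\in\Sigma_q$.*

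*Proof.* (i) Put $Z_q=\left[\begin{smallmatrix}X_q\\U_q\end{smallmatrix}\right]$. It suffices to show that $(x_k,u_k)\in\operatorname{im}Z_{\sigma(k)}$ for all $k$. Suppose that this first fails at time $k$, and let $q=\sigma(k)$. Choose a matrix $\Delta$ with $\Delta Z_q=0$ that does not annihilate $(x_k,u_k)$. Adding $t\Delta$ to $[\,A_q\ B_q\,]$ preserves consistency and changes neither $x_0,\dots,x_k$ nor $u_k$. But $x_{k+1}$ is unbounded in $t$, a contradiction.

(ii) There is $G_q$ with $X_qG_q=I$ and $X_q^+G_q=M_q$. Take $F_q=U_qG_q$. ∎

## 3 Optimal conditioning of feedback rectification

Subsection 3.1 relates the four quantities of Definition 1 to two chains of subspaces. Subsection 3.2 computes the generic dimensions of these subspaces, and Subsection 3.3 specializes to experiments of equal length.

### 3.1 Two indices and the exact growth rates

We call the data *regular* if $\Phi_0$ has full row rank. Let the columns of $E$ be an orthonormal basis of $\ker\Phi_0$, and set
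$$H_q:=-\Phi_0^\dagger\Phi_q\in\mathbb R^{n\times n}.$$
Then $\operatorname{rank}H_q\le r_q$. For regular data, $E$ has $p$ columns and $H_q$ does not depend on the choice of the annihilators.

The conditions $(x,y_q)\in\mathcal R_q$, $q\in\mathcal Q$, together read $\Phi_0x+\sum_q\Phi_qy_q=0$. Multiplication by $\Phi_0^\dagger$ gives
$$(x,y_q)\in\mathcal R_q\ \text{ for all }q\quad\Longrightarrow\quad x=EE^\top x+\sum_qH_qy_q.\tag{2}$$
For regular data we have $\Phi_0\Phi_0^\dagger=I$, and hence
$$x\in\operatorname{im}E+\sum_qH_qy_q\quad\Longrightarrow\quad(x,y_q)\in\mathcal R_q\ \text{ for all }q.\tag{3}$$

For $w=q_1\cdots q_j$, let $H_w=H_{q_1}\cdots H_{q_j}$, with $H_w=I$ for the empty word. Let $H^{(a)}$ be the sum of $H_w$ over all words of content $a$. Such sums are familiar from multidimensional systems theory [11], and [12] compares products with their abelianized sums in the context of observability.

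**Definition 3.** Set $\mathcal W_{-1}=\mathcal K_{-1}=\{0\}$ and
$$\mathcal W_j=\sum_{|w|\le j}\operatorname{im}H_wE,\qquad \mathcal K_j=\sum_{|a|\le j}\operatorname{im}H^{(a)}E .$$
The *stabilization index* is $\nu=\inf\{j:\mathcal W_j=\mathbb R^n\}$. The *rectification index* is $\delta=\inf\{j:\mathcal K_j=\mathbb R^n\}$.

Since $\mathcal K_j\subseteq\mathcal W_j$, we have $\nu\le\delta$. Moreover,
$$\mathcal W_j=\operatorname{im}E+\sum_qH_q\mathcal W_{j-1},\tag{4}$$
and for $\lambda$ near zero,
$$N(\lambda):=\Big(I-\sum_q\lambda_qH_q\Big)^{-1}E=\sum_{a\in\mathbb N^Q}H^{(a)}E\,\lambda^a=E+\sum_q\lambda_qH_qN(\lambda).\tag{5}$$

**Theorem 4.**

(i) *Let $\tau>0$ satisfy $\tau\ge\sum_q\|H_q\|$. For all $\alpha\in(0,1)$ and $j\in\mathbb N$,*
$$C_{\rm any}(\alpha)\ge(\tau\alpha)^{-j}\ \text{ if }j\le\nu,\qquad C_{\rm com}(\alpha)\ge(\tau\alpha)^{-j}\ \text{ if }j\le\delta .$$
*In particular, if an index is infinite, the corresponding overshoot is infinite for $\alpha<1/\tau$.*

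(ii) *If the data are regular and $\nu<\infty$, then $C_{\rm any}(\alpha)\asymp\kappa_{\rm quad}(\alpha)\asymp\alpha^{-\nu}$.*

(iii) *If the data are regular and $\delta<\infty$, then $C_{\rm com}(\alpha)\asymp\kappa_{\rm rect}(\alpha)\asymp\alpha^{-\delta}$. Moreover, for generic $\xi_1,\dots,\xi_n\in[-1,1]^Q$ and $g_1,\dots,g_n\in\mathbb R^p$, the matrix*
$$V_\alpha=[\,N(\alpha\xi_1)g_1\ \ \cdots\ \ N(\alpha\xi_n)g_n\,]\tag{6}$$
*is, for all small $\alpha$, the eigenvector matrix of a rectification with eigenvalue tuples $\alpha\xi_i$, and $\kappa(V_\alpha)\asymp\alpha^{-\delta}$.*

*Proof.* (i) Fix a controller with overshoot $C$ and an initial state $y$ of norm one. Let $x_w$ be the state reached when the modes in $w$ are activated from left to right. By Lemma 2, $(x_w,x_{wq})\in\mathcal R_q$ for every $q$. Applying (2) repeatedly yields
$$y=\sum_{|w|<j}H_wEE^\top x_w+\sum_{|w|=j}H_wx_w.\tag{7}$$
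The first sum belongs to $\mathcal W_{j-1}$. If $j\le\nu$, we can choose $y\perp\mathcal W_{j-1}$. Taking the inner product of (7) with $y$ gives
$$1\le\tau^j\max_{|w|=j}\|x_w\|\le C(\tau\alpha)^j.\tag{8}$$
If the closed-loop matrices commute, $x_w$ depends only on the content of $w$. Grouping words by content shows that the first sum in (7) belongs to $\mathcal K_{j-1}$. For $j\le\delta$, we choose $y\perp\mathcal K_{j-1}$ and obtain (8) again.

By (1) and (i), it remains to bound $\kappa_{\rm quad}$ and $\kappa_{\rm rect}$ from above.

(ii) We combine the fixed-time feedback of [9] with a diagonal scaling. Choose an orthonormal basis $b_1,\dots,b_n$ with $b_i\in\mathcal W_{d_i}\cap\mathcal W_{d_i-1}^\perp$ and $0\le d_i\le\nu$. By (3) and (4), there are $y_{q,i}\in\mathcal W_{d_i-1}$ with $(b_i,y_{q,i})\in\mathcal R_q$. Lemma 2 provides feedbacks whose closed-loop matrices satisfy $M_qb_i=y_{q,i}$.

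For $0<\varepsilon\le1$, let $V$ have the columns $\varepsilon^{d_i}b_i$. The $(l,i)$ entry of $V^{-1}M_qV$ is $\varepsilon^{d_i-d_l}b_l^\top M_qb_i$, and it vanishes unless $d_l<d_i$. Hence $\|V^{-1}M_qV\|\le\varepsilon\|M_q\|_{\rm F}$ and $\kappa(V)\le\varepsilon^{-\nu}$. Now take $\varepsilon=\alpha/\max\{1,\|M_1\|_{\rm F},\dots,\|M_Q\|_{\rm F}\}$.

(iii) We pass to lowest-order terms, as in the interpolation theory of de Boor and Ron [13]. Choose an orthonormal basis with $b_l\in\mathcal K_{d_l}\cap\mathcal K_{d_l-1}^\perp$ and $0\le d_l\le\delta$. By (5),
$$b_l^\top N(\alpha\xi)g=\alpha^{d_l}\big(f_l(\xi,g)+O(\alpha)\big),\qquad f_l(\xi,g):=\sum_{|a|=d_l}\xi^a\,b_l^\top H^{(a)}Eg .$$
The polynomials $f_l$ are linearly independent. By homogeneity in $\xi$, it suffices to consider a relation $\sum_{l:\,d_l=j}c_lf_l=0$. Then $b=\sum_{l:\,d_l=j}c_lb_l$ is orthogonal to $\mathcal K_{j-1}$ and to every $\operatorname{im}H^{(a)}E$ with $|a|=j$. Since $b\in\mathcal K_j$, it follows that $b=0$.

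Consequently, the determinant of $S=[f_l(\xi_i,g_i)]_{l,i=1}^n$ is a nonzero polynomial in the $\xi_i$ and $g_i$. Fix a point at which it does not vanish. Then
$$[\,b_1\ \cdots\ b_n\,]^\top V_\alpha=\operatorname{diag}(\alpha^{d_1},\dots,\alpha^{d_n})\,\big(S+O(\alpha)\big),$$
so $V_\alpha$ is nonsingular for small $\alpha$ and $\kappa(V_\alpha)=O(\alpha^{-\delta})$. By (3) and (5), its $i$th column satisfies $(v_i,\alpha\xi_{i,q}v_i)\in\mathcal R_q$. Lemma 2, applied to $M_q=V_\alpha\operatorname{diag}(\alpha\xi_{1,q},\dots,\alpha\xi_{n,q})V_\alpha^{-1}$, gives the rectifying feedbacks. ∎

**Remark 5.** The bound on $C_{\rm com}$ concerns actual trajectories and uses only commutativity. Neither complex eigenvalues nor a different Lyapunov function can therefore improve the exponent $\delta$. In contrast, the closed-loop matrices in the proof of (ii) are simultaneously triangular, so triangularization attains the optimal exponent $\nu$.

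**Remark 6.** For regular data with $\delta<\infty$, the same exponents govern strongly unstable plants at a fixed rate $\alpha$. Multiplying all $A_q$, $B_q$ and $X_q^+$ by $\rho$ divides $H_q$ by $\rho$, and rate $\alpha$ for the new plant corresponds to rate $\alpha/\rho$ for the old one. By the first inequality in (8) and the upper bounds, the least worst-case peak $\sup_k\|x_k\|/\|x_0\|$ has order $\rho^\delta$ with rectification and $\rho^\nu$ without it, as $\rho\to\infty$.

**Remark 7.** By Cramer's rule, the entries of $y^\top N(\lambda)$ have numerators of degree at most $n-1$ over a denominator that is nonzero at $0$. If their Taylor coefficients vanish up to degree $n-1$, they vanish identically. Hence either $\delta\le n-1$ or $\delta=\infty$, and finitely many rank tests determine $\delta$.

### 3.2 The indices of generic data

Number the modes so that $r_1\le\dots\le r_Q$. For $p\ge1$, put $n_s=p+r_1+\dots+r_s$, so that $n_0=p$ and $n_Q=n$. For $j\ge0$ define
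$$\omega(j)=p+\sum_{q\in\mathcal Q}\min\{r_q,\omega(j-1)\},\qquad\omega(-1)=0,\tag{9}$$
and
$$h_0(j)=p,\qquad h_s(j)=\min\Big\{n_s,\ \sum_{i=0}^jh_{s-1}(i)\Big\},\quad s=1,\dots,Q.\tag{10}$$
We set $h_s(j)=0$ for $j<0$. The sequences $\omega$ and $h_s$ are nondecreasing and eventually equal $n$ and $n_s$, respectively. Without the caps $n_s$, recursion (10) would give $p\binom{s+j}{j}$.

**Theorem 8.** *Let $m<n$ and $T_1\ge\dots\ge T_Q\ge n$. For generic system matrices, initial states and inputs of the experiments, we have $r_q=2n-\min\{T_q,n+m\}$, and the following holds.*

(i) *If $p\le0$, then $\nu=\delta=\infty$.*

(ii) *If $p\ge1$, then the data are regular, and $\dim\mathcal W_j=\omega(j)$ and $\dim\mathcal K_j=h_Q(j)$ for all $j$. Consequently,*
$$\nu=\min\{j:\omega(j)=n\},\qquad\delta=\min\{j:h_Q(j)=n\}.$$

We first show that no regular data exceed these dimensions. We then construct examples that attain them.

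**Lemma 9.** *All regular data with $p\ge1$ satisfy $\dim\mathcal W_d\le\omega(d)$ and $\dim\mathcal K_d\le h_Q(d)$ for every $d\in\mathbb N$.*

*Proof.* The first bound follows by induction from (4) and $\operatorname{rank}H_q\le r_q$.

For the second, fix $d$ and compute with row vectors of $p$ power series in $\lambda$, modulo terms of degree greater than $d$. Let
$$\mathcal U=\{y^\top N(\lambda):y\in\mathbb R^n\},\qquad\mathcal U_q=\{y^\top H_qN(\lambda):y\in\mathbb R^n\}\subseteq\mathcal U,$$
and let $\mathcal U_0$ be the $p$-dimensional space of constant rows. Then $\dim\mathcal U=\dim\mathcal K_d$ and $\dim\mathcal U_q\le r_q$. The space $\mathcal G_s=\mathcal U_0+\sum_{q=1}^s\lambda_q\mathcal U_q$ has dimension at most $n_s$, and (5) gives
$$\mathcal U\subseteq\mathcal G_s+\sum_{q>s}\lambda_q\mathcal U.\tag{11}$$

Call a set $J$ of monomials in $\lambda_{s+1},\dots,\lambda_Q$ *$s$-closed* if it is closed under multiplication by these variables. Write $J\mathcal U=\sum_{\mu\in J}\mu\,\mathcal U$. We claim that every $s$-closed set satisfies
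$$\dim J\mathcal U\le\sum_{\mu\in J}h_s(d-\deg\mu).\tag{12}$$
For $s=0$, this follows from $J\mathcal U\subseteq J\mathcal U_0$.

Let $s\ge1$ and assume the claim for $s-1$. Put
$$J'=\{\mu\in J:h_s(d-\deg\mu)<n_s\}.$$
Since $h_s$ is nondecreasing, $J'$ is $s$-closed. The set $J\setminus J'$ is finite. Multiplying (11) by $\mu\in J\setminus J'$ and using descending induction on $\deg\mu$, we obtain
$$J\mathcal U\subseteq(J\setminus J')\,\mathcal G_s+J'\mathcal U .$$
The first summand has dimension at most
$$n_s\,|J\setminus J'|=\sum_{\mu\in J\setminus J'}h_s(d-\deg\mu).$$
The second is contained in $J''\mathcal U$, where $J''=\{\lambda_s^i\mu:\mu\in J',\ i\ge0\}$ is $(s-1)$-closed. By the induction hypothesis, its dimension is at most
$$\sum_{\mu\in J'}\sum_{i\ge0}h_{s-1}(d-\deg\mu-i)=\sum_{\mu\in J'}h_s(d-\deg\mu).$$
The equality holds because the cap in (10) is inactive for $\mu\in J'$. This proves (12). The case $s=Q$, $J=\{1\}$ is the assertion. ∎

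A *lattice forest* is a finite set $\mathcal M\subset\{1,\dots,p\}\times\mathbb N^Q$ containing the $p$ *roots* $(i,0)$, together with a color in $\mathcal Q$ for every other vertex. If $(i,a)$ has color $q$, its *parent* $(i,a-e_q)$ is required to lie in $\mathcal M$. The *degree* of $(i,a)$ is $|a|$.

The next proof uses Hall's marriage theorem and the Mendelsohn–Dulmage theorem [14]. The latter states that if one matching in a bipartite graph covers a given set of left vertices and another covers a given set of right vertices, then a single matching covers both sets.

**Lemma 10.** *Let $p\ge1$, $1\le r_1\le\dots\le r_Q$ and $0\le s\le Q$. There is a lattice forest that uses only the colors $1,\dots,s$, has $r_q$ vertices of color $q$ for each $q\le s$, and has $h_s(j)$ vertices of degree at most $j$ for every $j$.*

*Proof.* We use strong induction on $s$. For $s=0$, take the roots.

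For $s\ge1$, let $D$ be minimal with $h_s(D)=n_s$. Then $D\ge1$, since $h_s(0)=p<n_s$. Let $t<s$ be maximal with $h_t(D-1)=n_t$; the index $0$ has this property. For $t<q\le s$, the cap in (10) is inactive up to degree $D-1$. Thus
$$h_q(j)=\sum_{i=0}^jh_{q-1}(i)\quad(j<D),\qquad h_q(D)\le h_{q-1}(D)+h_q(D-1).\tag{13}$$

Let $\mathcal M$ be the forest provided by the induction hypothesis for $t$. Its $n_t$ vertices all have degree less than $D$. For $S\subseteq\{t+1,\dots,s\}$, consider the points $(i,a+c)$ with $(i,a)\in\mathcal M$ and $c\in\mathbb N^Q$ supported in $S$. The number of these points of degree at most $j$ depends on $S$ only through $l=|S|$. Denote it by $z_l(j)$. We have $z_0=h_t$ and $z_l(j)=\sum_{i\le j}z_{l-1}(i)$. For $1\le l\le s-t$, (13) gives
$$z_l(j)=h_{t+l}(j)\quad(j<D),\qquad z_l(D)-z_{l-1}(D)=h_{t+l}(D-1).\tag{14}$$

Now form a bipartite graph. Its left vertices, the *candidates*, are the points $(i,a+c)$ of degree at most $D$ with $(i,a)\in\mathcal M$ and $c\ne0$ supported in $\{t+1,\dots,s\}$. Its right vertices are $r_q$ *slots* of color $q$ for each $t<q\le s$. A candidate is adjacent to the slots of color $q$ if and only if $c_q\ge1$.

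*Some matching covers all candidates of degree less than $D$.* Take any set of such candidates. Let $S$ be the set of colors adjacent to it, and let $l=|S|$. By (14) and the ordering of the $r_q$, the set has at most
$$z_l(D-1)-n_t\le n_{t+l}-n_t\le\sum_{q\in S}r_q$$
elements. This is Hall's condition.

*Some matching covers all slots.* Take any set of slots, and suppose that it misses exactly $l$ of the colors $t+1,\dots,s$. By the ordering of the $r_q$, it has at most $n_s-n_{t+l}$ elements. By (13) and (14), the number of adjacent candidates is
$$z_{s-t}(D)-z_l(D)=\sum_{q=t+l+1}^sh_q(D-1)\ge h_s(D)-h_{t+l}(D)\ge n_s-n_{t+l}.$$
Hall's condition holds again.

Hence one matching covers all slots and all candidates of degree less than $D$. Add each matched candidate to $\mathcal M$ with the color of its slot. Its parent lies in $\mathcal M$ or is a candidate of degree less than $D$, and so is present. We obtain a lattice forest with the required color counts. For $j<D$, it has $z_{s-t}(j)=h_s(j)$ vertices of degree at most $j$. All of its $n_s$ vertices have degree at most $D$. ∎

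*Proof of Theorem 8.* Put $r_q=2n-\min\{T_q,n+m\}$ and consider all tuples $(\mathcal R_q)_{q\in\mathcal Q}$ of subspaces of $\mathbb R^{2n}$ with codimensions $r_q$. If $p\le0$, let $\mathcal O$ be the set of tuples for which $\Phi_0$ is injective. This set is Zariski open and nonempty, and on it $\mathcal W_j=\mathcal K_j=\{0\}$ for all $j$.

If $p\ge1$, let $\mathcal O$ be the set of regular tuples that attain both bounds of Lemma 9 for all $d$. Only finitely many $d$ matter. On regular tuples, $EE^\top$ and $H_q$ are rational functions of the annihilators, so attaining each bound is a Zariski-open condition. A product of Grassmannians is irreducible. To prove that $\mathcal O$ is nonempty, it therefore suffices to find one example for the spaces $\mathcal K_j$ and another for the spaces $\mathcal W_j$.

Take any forest with $p$ roots and $r_q$ further vertices of color $q$ for each $q$. Index the coordinates of $\mathbb R^n$ by its vertices, write $v^-$ for the parent of $v$, and set
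$$\mathcal R_q=\{(x,y):x_v=y_{v^-}\text{ for every }v\text{ of color }q\}.$$
This tuple is regular. The columns of $E$ can be taken as the unit vectors of the roots, and $H_q=\sum_ve_ve_{v^-}^\top$, where $v$ runs over the vertices of color $q$.

For the lattice forest of Lemma 10 with $s=Q$, every vertex $(i,a)$ satisfies $e_{(i,a)}=H^{(a)}e_{(i,0)}$. Hence $\dim\mathcal K_j\ge h_Q(j)$.

For the second example, start with $p$ roots. At step $j\ge1$ and for each $q$, give a child of color $q$ to some of the $\omega(j-1)$ existing vertices that lack one, until $\min\{r_q,\omega(j-1)\}$ of them have such a child. After this step there are $\omega(j)$ vertices, all of depth at most $j$. No vertex has two children of the same color. The unit vector of each of these vertices is therefore a column of some $H_wE$ with $|w|\le j$, and $\dim\mathcal W_j\ge\omega(j)$.

It remains to pass from subspaces to experiments. The data depend polynomially on the system matrices, initial states and inputs, and they always satisfy $\dim\mathcal R_q\le2n-r_q$. The parameters that give equality and a tuple in $\mathcal O$ thus form a Zariski-open set. We show that it is nonempty.

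Since $\mathcal O$ is open and dense, it contains a tuple of the form
$$\mathcal R_q=\{(x,A_qx+B_q'u):x\in\mathbb R^n,\ u\in\mathbb R^{m_q}\},\qquad m_q=n-r_q\le m,$$
with $B_q'$ injective. After a small perturbation, $(A_q,B_q')$ is controllable if $m_q\ge1$, and $A_q$ has a cyclic vector if $m_q=0$. In both cases, some trajectory has its first $n+m_q$ pairs $(x_k,u_k)$ linearly independent. For controllable pairs this is proved in [15], and for $m_q=0$ it is the definition of a cyclic vector. The transitions of this trajectory span $\mathcal R_q$. Finally, set $B_q=[\,B_q'\ \ 0\,]$, pad the inputs with zeros, and continue the trajectory arbitrarily if $T_q>n+m_q$. ∎

### 3.3 Experiments of equal length

When all experiments have the same length, $\nu$ is found by counting words and $\delta$ by counting monomials.

**Corollary 11.** *Let $m<n$, let $T_q=T\ge n$ for all $q$, and put $T'=\min\{T,n+m\}$. Assume that $p=n-Q(2n-T')\ge1$. For generic systems and experiments,*
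$$\nu=\min\{j:p(1+Q+\dots+Q^j)\ge n\},\qquad\delta=\min\Big\{j:p\binom{Q+j}{j}\ge n\Big\}.$$
*In particular, for $d\in\mathbb N$, we have $\kappa_{\rm rect}(\alpha)=O(\alpha^{-d})$ if and only if*
$$T'\ge2n-\frac nQ\bigg(1-\binom{Q+d}{d}^{-1}\bigg).$$

*Proof.* Let $r=2n-T'$. Recursion (9) reads $\omega(j)=\min\{n,p+Q\omega(j-1)\}$, which gives $\nu$.

We show by induction that $h_s(j)=\min\{n_s,p\binom{s+j}{j}\}$. This is clear for $s\le1$, and the inequality "$\le$" always holds. For $s\ge2$, let $j_0\ge1$ be minimal with $p\binom{s-1+j_0}{j_0}>n_{s-1}$. For $j<j_0$, the claim follows by summing binomial coefficients.

Every nonconstant monomial of degree at most $j_0$ in $s-1$ variables is a variable times a monomial of degree at most $j_0-1$. Therefore
$$(s-1)r<p\binom{s-1+j_0}{j_0}-p\le(s-1)\,p\binom{s-2+j_0}{j_0-1}=(s-1)\,h_{s-1}(j_0-1).$$
It follows that $h_{s-1}(j_0-1)+h_{s-1}(j_0)>r+n_{s-1}=n_s$. Thus $h_s(j)=n_s$ for $j\ge j_0$, which completes the induction.

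By Theorem 4, $\kappa_{\rm rect}(\alpha)=O(\alpha^{-d})$ holds exactly when $p\binom{Q+d}{d}\ge n$. Solving for $T'$ gives the last assertion. ∎

## 4 Examples

The first two examples evaluate the indices for generic data. The third shows the role of regularity.

### 4.1 Two modes in growing dimension

Let $Q=2$, $m\ge2$, $n=2m-1$ and $T\ge n+m$. Then $p=1$, and Corollary 11 gives
$$\nu=\lceil\log_2m\rceil,\qquad\delta=\Big\lceil\tfrac12\big(\sqrt{8n+1}-3\big)\Big\rceil .$$

| $n$ | 3 | 7 | 31 | 127 | 1023 |
|---|---|---|---|---|---|
| $\nu$ | 1 | 2 | 4 | 6 | 9 |
| $\delta$ | 1 | 3 | 7 | 15 | 44 |

For a generic plant with 127 states, a CQLF design thus achieves overshoot of order $\alpha^{-6}$. The plant can also be rectified at every rate, but every rectification has overshoot at least of order $\alpha^{-15}$.

### 4.2 The effect of single samples

The aerial vehicle in [4] has $n=7$, $m=5$ and $Q=2$, and is rectified there from data of rank 11 in each mode. Its matrices are structured, so Theorem 8 need not apply to it. For generic plants and experiments of the same size, we obtain the following values.

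| $(T_1,T_2)$ | $p$ | $\dim\mathcal W_0,\dim\mathcal W_1,\dots$ | $\dim\mathcal K_0,\dim\mathcal K_1,\dots$ | $\nu$ | $\delta$ |
|---|---|---|---|---|---|
| $(12,12)$ | 3 | 3, 7 | 3, 7 | 1 | 1 |
| $(12,11)$ | 2 | 2, 6, 7 | 2, 6, 7 | 2 | 2 |
| $(11,11)$ | 1 | 1, 3, 7 | 1, 3, 6, 7 | 2 | 3 |
| $(12,10)$ | 1 | 1, 3, 6, 7 | 1, 3, 6, 7 | 3 | 3 |
| $(11,10)$ | 0 | 0 | 0 | $\infty$ | $\infty$ |

A twelfth sample in each mode improves the optimal condition number from order $\alpha^{-3}$ to order $\alpha^{-1}$. The gap in the third row arises because $\mathcal W_2$ contains both $H_1H_2E$ and $H_2H_1E$, whereas $\mathcal K_2$ contains only their sum.

For unequal lengths, the caps in (10) can matter. Let $n=15$, $m=12$ and $(T_1,T_2)=(27,19)$, so that $p=1$ and $(r_1,r_2)=(3,11)$. Both $\omega(4)$ and the monomial count $\binom64$ equal 15. However, $h_2$ takes the values $1,3,6,10,14,15$, and so $\delta=5$.

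### 4.3 Nonregular data

Let $Q\ge2$, $n=Q+2$ and $x=(x^{(0)},\dots,x^{(Q+1)})$. In mode $q$, let
$$x^{(0)}_{k+1}=x^{(q)}_k,\qquad x^{(q)}_{k+1}=x^{(q+1)}_k,$$
and let the other $n-2$ components of $x_{k+1}$ be the inputs. Suppose that the data determine the system. Then $\Phi_0$ has $2Q$ rows and rank $Q+1$, so the data are not regular.

An assignable common eigenvector satisfies $v^{(q)}=\lambda_qv^{(0)}$ and $v^{(q+1)}=\lambda_qv^{(q)}$ for all $q$. Up to scaling, the solutions are
$$v=(1,t,t^2,t^4,\dots,t^{2^Q}),\qquad\lambda_q=t^{2^{q-1}} .$$
The eigenvalue bound means $|t|\le\alpha$. Comparing the first and last rows of $V$ gives $\kappa(V)\ge\alpha^{-2^Q}$. This order is attained by $t_i=\alpha i/n$, $i=1,\dots,n$, because generalized Vandermonde matrices with distinct positive nodes are nonsingular. Hence
$$\kappa_{\rm rect}(\alpha)\asymp\alpha^{-2^{n-2}}.$$
On the other hand, zero feedback makes all modes strictly upper triangular, and diagonal scaling gives $\kappa_{\rm quad}(\alpha)=O(\alpha^{-(n-1)})$. Since $2^{n-2}>n-1$, Remark 7 shows that regularity cannot be dropped from Theorem 4(iii).

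## 5 Conclusion and outlook

For regular noise-free data that permit rectification at every rate, common eigenvectors increase the optimal overshoot by a factor of exact order $\alpha^{-(\delta-\nu)}$ as $\alpha\to0$. No choice of eigenvalues and eigenvectors avoids this factor, and the explicit choice (6) attains the optimal order without optimization. For generic data, both indices are determined by the dimensions and the experiment lengths.

It remains open to describe the growth of $\kappa_{\rm rect}$ for general nonregular data, where Subsection 4.3 shows that the exponent can be exponential in $n$. A second question concerns the approximate rectification of [5], which has $\kappa_{\rm rect}$ and $\kappa_{\rm quad}$ as extreme cases: how large must the rectification error be to lower the exponent from $\delta$ to $\nu$?
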